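\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}{Remark}

\title{Exact Delay and Capacity of the Flexible Order Policy at Intersections with Mutually Conflicting Lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the flexible order (FO) policy, a vehicle at an unmanaged intersection may go ahead of vehicles that are still waiting. Earlier work obtained the steady state delay under FO for two lanes with no gap between vehicles of the same lane. This paper treats Poisson traffic on any number of mutually conflicting lanes, with any same-lane gap $\Delta_s\ge0$ smaller than the cross-lane gap $\Delta_d$. We give a necessary and sufficient condition for convergence. We also give exact transforms of the steady state distribution and of the vehicle delay, through a finite recursion. For two lanes and $\Delta_s>0$, FO sustains every demand in the stability region of first-in-first-out if and only if $\Delta_d/\Delta_s\le2.386\ldots$. For $\Delta_s>0$ and lanes with a common rate $\mu\to0$, the largest number of lanes that FO sustains is $(\mu\Delta_d)^{-1}+(\zeta+o(1))(\mu\Delta_d)^{-1/2}$, where $\zeta$ is given by the zero of a Hermite function.
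\end{abstract}

\section{Introduction}
When vehicles settle their own conflicts at an intersection, both delay and capacity depend on the rule that sets the passing order. Liu and Kochenderfer \cite{source,companion} proposed an event-driven model of this dependence. Consecutive vehicles keep a temporal gap $\Delta_s$ if they share a lane and $\Delta_d$ otherwise. The order is either first-in-first-out (FIFO) or flexible (FO), and the latter has a distributed implementation \cite{distributed}. For FO on two lanes, they gave a necessary condition for convergence \cite[Prop.~6]{source} and a steady state distribution for $\Delta_s=0$ \cite[Prop.~7]{source}. They left the case $\Delta_s>0$ open. This is the case in which capacity is finite.

FIFO falls within classical queueing theory. Its stability follows from Loynes' theorem \cite{loynes}, and its delay is that of a queue with semi-Markov service \cite{gaver63,neuts}. For two lanes, Cheng et al.\ \cite{cheng} found the capacity regions of FIFO and of a minimum-switchover policy, together with delay bounds. Polling policies for intersections are studied in \cite{miculescu,timmerman}.

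Several solved queues are close to FO. With two lanes and $\Delta_s=0$, FO is a case of Tanner's problem of two interfering streams \cite{tanner53}. Fixed priority at a junction is treated in \cite{tanner62}, and two classes with changeover times under fixed or alternating priority in \cite{mevert,eisenberg}. Recursions over many classes are known for preemptive priority with overhead \cite{ramakrishna} and for stacks of colored workloads \cite{battagliola}, in both cases with a ranking fixed in advance. Under FO the traffic itself determines the ranking, and a platoon can be interrupted before it clears. To our knowledge, neither the capacity nor the delay distribution was known for $\Delta_s>0$.

For Poisson traffic, mutually conflicting lanes and $0\le\Delta_s<\Delta_d$, this paper contributes:
\begin{enumerate}
\item A necessary and sufficient condition for convergence under FO with any number of lanes (Proposition~\ref{prop:conv}).
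\item Exact transforms of the full steady state and of the vehicle delay (Proposition~\ref{prop:state} and Corollary~\ref{cor:delay}), with explicit formulas for two lanes (Proposition~\ref{prop:two}).
\item For $\Delta_s>0$, a sharp comparison of the two-lane capacities of FO and FIFO, and a square root law for the capacity with many equal lanes (Propositions~\ref{prop:fifo} and~\ref{prop:many}).
\end{enumerate}
The starting point is that FO arranges the occupied lanes in a stack. To each level of the stack we apply two classical tools, Gaver's completion times \cite{gaver62} and the queue with an exceptional first service \cite{welch}.

Section~\ref{sec:model} sets up the model and identifies the stack. Section~\ref{sec:steady} finds the steady state. Section~\ref{sec:analysis} examines the effects of density, passing order and the number of lanes, and Section~\ref{sec:conclusion} closes with open cases.

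\section{Traffic Model}\label{sec:model}
The lanes are $[K]=\{1,\ldots,K\}$, and every two of them conflict. The desired passing times, also called arrivals, form independent Poisson processes with rates $\lambda_k>0$. Write $\lambda_A=\sum_{k\in A}\lambda_k$, $\lambda=\lambda_{[K]}$, $p_k=\lambda_k/\lambda$ and $A-j=A\setminus\{j\}$. The gap $\Delta(j,k)$ is $\Delta_s$ if $j=k$ and $\Delta_d$ otherwise. Throughout,
\[
0\le\Delta_s<\Delta_d,\qquad \delta:=\Delta_d-\Delta_s .
\]

\subsection{Microscopic Interactions}
We use the definition of FO in \cite[Sec.~III-A]{source}. The intersection starts empty. Vehicle $i$ arrives at time $t_i^o$ in lane $s_i$, and $\bar t_j^{(i)}$ is the scheduled time of vehicle $j$ after $i$ arrivals. The new vehicle receives the provisional time
\[
\bar t_i^{(i-1)}=\max\Big\{t_i^o,\ \max_{j<i,\,s_j=s_i}\bar t_j^{(i-1)}+\Delta_s\Big\}.
\]
The vehicles $j\le i$ are sorted by $\bar t_j^{(i-1)}$, with ties going to the smaller index. Along this order $\prec$, the times are updated by
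\begin{equation}\label{eq:rule}
\bar t_j^{(i)}=\max\Big\{\bar t_j^{(i-1)},\ \max_{n\prec j}\big(\bar t_n^{(i)}+\Delta(s_n,s_j)\big)\Big\}.
\end{equation}
The vehicle delay, the average delay and the lane delays are
\[
W_j=\lim_{i\to\infty}\bar t_j^{(i)}-t_j^o,\qquad
\bar d=\lim_{n\to\infty}\frac1n\sum_{j\le n}W_j,\qquad
T_i^k=\max\Big\{-\Delta_d,\max_{j\le i,\,s_j=k}\bar t_j^{(i)}-t_i^o\Big\}.
\]
Let $\mathbf T_i=(T_i^1,\ldots,T_i^K)$.

\subsection{Equilibria}
At time $t$, a vehicle that has arrived has \emph{passed} if its scheduled time is at most $t$, and is \emph{waiting} otherwise. Let $N_k$ count the waiting vehicles of lane $k$. The lane is \emph{free} if $N_k=0$ and \emph{occupied} otherwise. The \emph{phase} $\xi=(\ell,\tau)$ records the lane of the last vehicle that passed and the time since it passed. Initially we set $\xi=(1,\Delta_d)$, which constrains no vehicle. Define
\[
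u_k(\ell,\tau)=\max\{\Delta(\ell,k)-\tau,0\}.
\]

\begin{lemma}[Stack Structure]\label{lem:stack}
The times of passed vehicles never change. The waiting vehicles of each lane form one block in the passing order, and each is scheduled exactly the required gap after its predecessor. An arrival in an occupied lane joins the end of its block. An arrival in a free lane $k$ goes ahead of all waiting vehicles and is scheduled $u_k(\xi)$ time units after it arrives.
\end{lemma}
\begin{proof}
We use induction on arrivals. Since $\Delta(j,k)\le\Delta(j,n)+\Delta(n,k)$, the inner maximum in \eqref{eq:rule} is attained by the immediate predecessor. Let a vehicle arrive at time $t$ in lane $k$. Its provisional time is at least $t$, so it is ranked after the passed vehicles, and they do not move.

If lane $k$ is occupied, the provisional time is $\Delta_s$ after the end of its block. The next block starts $\Delta_d>\Delta_s$ after that end, so the vehicle joins its own block.

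Suppose lane $k$ is free. If $k\ne\ell$, any earlier vehicle of lane $k$ passed at least $\Delta_d$ ago, and the provisional time is $t$. If $k=\ell$, the provisional time is $\max\{t,t-\tau+\Delta_s\}$, while the first waiting vehicle, if any, is scheduled at $t-\tau+\Delta_d>t$. In both cases the newcomer precedes all waiting vehicles, and \eqref{eq:rule} schedules it at $t+u_k(\xi)$.

By the triangle inequality, the constraint that the newcomer puts on its successor is at least the old constraint, which held with equality. Hence the new constraint holds with equality. All later vehicles shift by the same amount as the successor.
\end{proof}

List the occupied lanes as a \emph{stack} $\Sigma=(k_1,\ldots,k_n)$, in the order in which they became occupied. The top lane $k_n$ is scheduled first. The state $X=(\Sigma,N_1,\ldots,N_K,\xi)$ determines the schedule and is a Markov process. Evaluated just after an arrival, it gives the lane delays:
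\begin{equation}\label{eq:T}
T^{k_r}=u_{k_n}(\xi)+(n-r)\Delta_d+\Delta_s\sum_{q=r}^n(N_{k_q}-1).
\end{equation}
A free lane $k$ has $T^k=-\min\{\tau,\Delta_d\}$ if $k=\ell$, and $T^k=-\Delta_d$ otherwise.

\begin{remark}[The Two-Dimensional Recursion]
For $\Delta_s>0$, the recursion for $\mathbf T_i$ in \cite[Table~II]{source} does not always follow \eqref{eq:rule}. Take $\Delta_s=1$ and $\Delta_d=2$, with arrivals in lane 2 at times $0$ and $0.1$ and in lane 1 at time $0.5$. The rule schedules the lane 1 vehicle at time $2$, between lane 2 vehicles at times $0$ and $4$. Region 5 of the table lets it pass at time $0.5$, which violates the gap. All results below concern the policy \eqref{eq:rule} itself.
\end{remark}

\subsection{Services and Busy Periods}
Suppose lane $k$ is on top and $A$ is the set of free lanes. The time until the first waiting vehicle of lane $k$ passes is a \emph{service of type $(k,A)$}. It has length zero if $u_k(\xi)=0$. A \emph{busy period of type $(k,A)$} starts with an arrival in the free lane $k$, when $A$ is the set of other free lanes. It ends when lane $k$ is free again. Lemma~\ref{lem:stack} has two consequences.

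First, a service of type $(k,A)$ alternates between intervals with $k$ on top and busy periods of types $(j,A-j)$, $j\in A$. Each such busy period ends in phase $(j,0)$ with $k$ on top. Arrivals outside $A$ only lengthen blocks. Thus the length of the service, the phase and everything above $k$ in the stack depend only on the initial phase and the arrivals in $A$.

Second, each service of type $(k,A)$ ends in phase $(k,0)$ with all of $A$ free. By the strong Markov property, the successive services of lane $k$ in a busy period are independent of one another and of the arrivals in lane $k$. All but the first start in phase $(k,0)$. Hence the next lemma applies, and its sojourn times are the vehicle delays. Its content is classical \cite{takacs,welch}.

\begin{lemma}[Exceptional First Service]\label{lem:mg1}
An M/G/1 queue with arrival rate $\lambda_k$, served in order of arrival, starts with one customer. The first service has finite mean $m$ and Laplace transform $f$. Later services have transform $c$ and mean $\rho/\lambda_k$. Let $B$ be the busy period. If $\rho\ge1$ and $m>0$, then $EB=\infty$. If $\rho<1$, then $\psi(\theta)=\theta-\lambda_k(1-c(\theta))$ has an increasing inverse $\phi$ on $[0,\infty)$, and
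\begin{equation}\label{eq:busy}
EB=\frac{m}{1-\rho},\qquad Ee^{-\theta B}=f(\phi(\theta)).
\end{equation}
In that case, let the $n$th service of the busy period start at time $t_n$ with $M_n$ customers present, and let $w_n$ be the $n$th sojourn time. For $\theta\ge0$, $0<z\le1$ and $\theta'=\theta+\lambda_k(1-z)$,
\begin{align}
\Gamma(\theta,z)&:=E\sum_{n\ge2}e^{-\theta t_n}z^{M_n}=z\,\frac{f(\theta')-f(\phi(\theta))}{z-c(\theta')},\label{eq:Gamma}\\
D(\theta)&:=E\sum_{n\ge1}e^{-\theta w_n}=1+(\lambda_k-\theta)\frac{1-f(\theta)}{\psi(\theta)}.\label{eq:D}
\end{align}
Zeros of the denominators are handled by continuity. In particular, $\Gamma(0,1)=\lambda_kEB$.
\end{lemma}
\begin{proof}
The statements on $B$ are the standard busy period formulas \cite{takacs}. For $\rho<1$ the number of services has finite mean $1+\lambda_kEB$, so $\Gamma$ and $D$ are finite and continuous.

Sum $e^{-\theta t}z^M$ over the ends of services, where $M$ is the number of customers left behind. Conditioning on the start of each service gives the mean $f(\theta')+\Gamma c(\theta')/z$. Each end either starts another service or closes the busy period, so the mean also equals $\Gamma+f(\phi(\theta))$. This proves \eqref{eq:Gamma}.

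Customer $n$ is the last one exactly when the next interarrival time $x$ exceeds $w_n$. Hence $E\sum_ne^{-\lambda_kw_n}=1$. Otherwise $w_{n+1}$ is $w_n-x$ plus an independent service. Integrating over $x$ gives $D=f+\lambda_kc\,(D-1)/(\lambda_k-\theta)$, which is \eqref{eq:D}.
\end{proof}

We also use the \emph{compensation formula} for Poisson processes. Up to a stopping time, the expected sum of a nonnegative function of time and the current state, evaluated just before the arrivals in lane $j$, is $\lambda_j$ times its expected time integral.

\section{Steady State Distribution of Delay}\label{sec:steady}
This section first computes the service times by recursion on the set of free lanes. It then assembles them into the steady state for $K$ lanes and evaluates the result for two lanes.

\subsection{Service Times}
For $k\notin A$ and a bounded measurable function $F$ of the phase, define the positive operators
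\begin{align}
J^\theta_{k,A}F(\ell,\tau)&=\int_0^{u_k(\ell,\tau)}e^{-(\theta+\lambda_A)x}F(\ell,\tau+x)\,dx,\nonumber\\
U_{k,A}F&=J^0_{k,A}F+e^{\lambda_A\Delta_d}\Big[\sum_{j\in A}\lambda_jJ^0_{k,A}F(j,0)\Big]J^0_{k,A}1.\label{eq:U}
\end{align}
We define \emph{admissible} sets and loads $\rho_{k,A}$ together. The empty set is admissible. A nonempty set $A$ is admissible if, for every $j\in A$, the set $A-j$ is admissible and $\rho_{j,A-j}<1$. For admissible $A$ and $k\notin A$, let
\begin{equation}\label{eq:mean}
\beta_A=1+\sum_{j\in A}\frac{\lambda_j\,m_{j,A-j}}{1-\rho_{j,A-j}},\qquad
m_{k,A}=U_{k,A}\beta_A,\qquad
\rho_{k,A}=\lambda_km_{k,A}(k,0).
\end{equation}
These functions are bounded. Computing them requires only integrals of polynomials times exponentials.

Let $f_{k,A}(\xi;\theta)$ be the Laplace transform of a service of type $(k,A)$ started in phase $\xi$. When $\rho_{k,A}<1$, let $\phi_{k,A}(\theta)$, $\Gamma_{k,A}(\xi;\theta,z)$ and $D_{k,A}(\xi;\theta)$ be the quantities of Lemma~\ref{lem:mg1} with $f=f_{k,A}(\xi;\cdot)$ and $c=f_{k,A}(k,0;\cdot)$. Finally, for a service of length $S$, let
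\[
U^\theta_{k,A}F(\xi)=E_\xi\int_0^Se^{-\theta t}\,\mathbf 1\{k\text{ is on top}\}\,F(\xi_t)\,dt .
\]

\begin{lemma}[Recursion for Services]\label{lem:service}
Let $A$ be admissible and $k\notin A$. A service of type $(k,A)$ has mean $m_{k,A}$, and $U^0_{k,A}=U_{k,A}$. For $\theta\ge0$ and $i,j\in A$, put
\[
q_j=\lambda_jJ^\theta_{k,A}\big[f_{j,A-j}(\cdot\,;\phi_{j,A-j}(\theta))\big],\qquad Q_{ij}=q_j(i,0),\qquad
RF=F+\sum_{i,j\in A}q_j\,[(I-Q)^{-1}]_{ji}\,F(i,0).
\]
Then
\begin{equation}\label{eq:transform}
f_{k,A}(\cdot\,;\theta)=R\big[e^{-(\theta+\lambda_A)u_k}\big],\qquad U^\theta_{k,A}=R\,J^\theta_{k,A}.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $|A|$. By the induction hypothesis and Lemma~\ref{lem:mg1}, the busy periods of types $(j,A-j)$ are almost surely finite and satisfy \eqref{eq:busy}. An interval with $k$ on top lasts at most $\Delta_d$, and it completes the service with probability at least $e^{-\lambda_A\Delta_d}$. So $S$ is finite and $U^\theta_{k,A}F$ is bounded.

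Conditioning on the first arrival in $A$ gives
\begin{equation}\label{eq:first}
f_{k,A}=e^{-(\theta+\lambda_A)u_k}+\sum_{j\in A}q_jf_{k,A}(j,0),\qquad
U^\theta_{k,A}F=J^\theta_{k,A}F+\sum_{j\in A}q_jU^\theta_{k,A}F(j,0).
\end{equation}
The matrix $Q$ is nonnegative with row sums at most $1-e^{-\lambda_A\Delta_d}$. Evaluating \eqref{eq:first} at the phases $(i,0)$ therefore gives the unique solution \eqref{eq:transform}.

For $\theta=0$ we have $q_j=\lambda_jJ^0_{k,A}1$. The number $C=\sum_j\lambda_jU^0_{k,A}F(j,0)$ then satisfies $C=\sum_j\lambda_jJ^0_{k,A}F(j,0)+(1-e^{-\lambda_A\Delta_d})C$, which yields \eqref{eq:U}. While $k$ is on top, busy periods of type $(j,A-j)$ start at rate $\lambda_j$. The compensation formula and \eqref{eq:busy} give $ES=U_{k,A}\beta_A$.
\end{proof}

\subsection{Case 1: Any Number of Lanes}
Define the probability measure $\nu$ on phases by
\[
\nu F=\sum_{\ell=1}^K\lambda_\ell\int_0^\infty e^{-\lambda\tau}F(\ell,\tau)\,d\tau .
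\]
Let $X_i$ be the state just before arrival $i$.

\begin{prop}[Necessary and Sufficient Condition for Convergence]\label{prop:conv}
If $[K]$ is admissible, then $(X_i,s_i,W_i)$ and $\mathbf T_i$ converge in total variation. Otherwise $\max_kT_i^k\to\infty$ in probability.
\end{prop}
\begin{proof}
Cut time into cycles at the ends of busy periods of type $(1,[K]-1)$, including those of length zero. Every cycle after the first starts with an empty stack in phase $(1,0)$, so these cycles are independent and identically distributed. A cycle contains exactly one vehicle with positive probability, so the number of vehicles per cycle is aperiodic. By compensation, its mean is $\lambda$ times the mean cycle length.

Suppose $[K]$ is admissible. A cycle alternates between idle periods, which are exponential with rate $\lambda$, and busy periods of types $(j,[K]-j)$. The successive lanes $j$ are independent with probabilities $p_j$. On average, $\lambda_\ell/\lambda_1$ idle periods of a cycle start in phase $(\ell,0)$. Hence
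\begin{equation}\label{eq:idle}
E\int_{\rm cycle}\mathbf 1\{\Sigma=\emptyset\}F(\xi_t)\,dt=\frac{\nu F}{\lambda_1}.
\end{equation}
By compensation and \eqref{eq:busy}, the mean cycle length is $\nu\beta_{[K]}/\lambda_1<\infty$. The first cycle is also almost surely finite. An aperiodic regenerative sequence with these properties converges in total variation to its cycle average \cite[Ch.~VI]{asmussen}. This applies to $(X_i,s_i,W_i)$, since each vehicle passes within its own cycle. The vector $\mathbf T_i$ is a function of $(X_i,s_i)$.

Suppose $[K]$ is not admissible. A minimal inadmissible set has the form $A\cup\{k\}$, with $A$ admissible and $\rho_{k,A}\ge1$. This forces $\Delta_s>0$. With positive probability, a cycle opens with one arrival in each lane outside $A\cup\{k\}$ and then one in lane $k$, all before time $\Delta_s$. No vehicle can pass that early. So a busy period of type $(k,A)$ starts with a positive first service, and its mean is infinite by Lemma~\ref{lem:mg1}.

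The number of vehicles per cycle thus has infinite mean, and may be infinite. By the renewal theorem, the probability that vehicle $i+1$ is the last of a cycle tends to zero. Fix $M\ge0$. Given $\max_kT^k_i\le M$, vehicle $i+1$ comes from lane 1 more than $M+\Delta_d$ later with probability $p_1e^{-\lambda(M+\Delta_d)}$. It then passes at once and ends a cycle. Hence $P(\max_kT_i^k\le M)\to0$.
\end{proof}

When $\Delta_s=0$, all loads vanish and convergence holds at every density. To describe the limit, let
\[
V^{\theta,z}_{k,A}F(\xi)=\lambda_k\big[zF(\xi)+\Gamma_{k,A}(\xi;\theta,z)F(k,0)\big].
\]

\begin{prop}[Steady State Distribution under FO]\label{prop:state}
Let $[K]$ be admissible, and let $\pi_0=1/\nu\beta_{[K]}$. For distinct lanes $k_1,\ldots,k_n$, $n\ge0$, and $z_1,\ldots,z_n\in(0,1]$, put
\[
A_r=[K]\setminus\{k_1,\ldots,k_r\},\qquad \theta_r=\sum_{q\le r}\lambda_{k_q}(1-z_q),\qquad
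V_r=V^{\theta_{r-1},z_r}_{k_r,A_r},\qquad U_r=U^{\theta_r}_{k_r,A_r}.
\]
For every bounded measurable $F$, the limit distribution of $X_i$ satisfies
\begin{equation}\label{eq:product}
E\Big[\mathbf 1\{\Sigma=(k_1,\ldots,k_n)\}\,F(\xi)\prod_{r=1}^nz_r^{N_{k_r}}\Big]=\pi_0\,\nu\,V_1U_1\cdots V_nU_nF .
\end{equation}
The limit distribution of $\mathbf T_i$ is obtained by adding one vehicle, in an independent lane with distribution $(p_k)$, and applying \eqref{eq:T}.
\end{prop}
\begin{proof}
By compensation, the cycle average over arrivals equals the cycle average over time. We compute the latter. For a busy period of type $(k_r,A_r)$ with length $B$, let
\[
\Psi_r(\xi)=\lambda_{k_r}E_\xi\int_0^Be^{-\theta_{r-1}t}\,\mathbf 1\{\Sigma\text{ ends with }(k_r,\ldots,k_n)\}\,F(\xi_t)\prod_{q\ge r}z_q^{N_{k_q}(t)}\,dt,
\]
and let $\Psi_{n+1}=F$. We claim that $\Psi_r=V_rU_r\Psi_{r+1}$.

Consider a service of lane $k_r$ that starts at time $t_0$ in phase $\xi'$, with $M$ vehicles in that lane. New arrivals in lane $k_r$ are independent of the service and of everything above $k_r$. Averaging over them replaces $z_r^{N_{k_r}(t)}$ by $z_r^Me^{-\lambda_{k_r}(1-z_r)(t-t_0)}$. Within the service, the discount rate therefore becomes $\theta_r$.

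The service then contributes $e^{-\theta_{r-1}t_0}z_r^M\,U_r\Psi_{r+1}(\xi')$ to the expected integral. For $r=n$, this is the definition of $U_n$. For $r<n$, it follows by compensation, because the integrand vanishes outside the busy periods of lane $k_{r+1}$ that start while $k_r$ is on top. The first service has $(t_0,M,\xi')=(0,1,\xi)$, and the others have $\xi'=(k_r,0)$. Summing with \eqref{eq:Gamma} proves the claim.

By \eqref{eq:idle} and compensation, the expected integral over a cycle is $\nu\Psi_1/\lambda_1$. Division by the mean cycle length gives \eqref{eq:product}. The last statement holds because $s_i$ is independent of $X_i$.
\end{proof}

\begin{cor}[Steady State Vehicle Delay]\label{cor:delay}
Let $[K]$ be admissible. The steady state delay $W^k$ of a vehicle in lane $k$ satisfies
\begin{equation}\label{eq:delay}
Ee^{-\theta W^k}=\pi_0\sum_{(k_1,\ldots,k_n)}\nu\,V_1U_1\cdots V_nU_n\,D_{k,A_n-k}(\cdot\,;\theta).
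\end{equation}
The sum is over all stacks without lane $k$, including the empty one, and all $z_r=1$. All moments of $W^k$ are finite, and $\bar d=\sum_kp_kEW^k$ almost surely.
\end{cor}
\begin{proof}
Group the vehicles of lane $k$ by busy periods of that lane. These start at rate $\lambda_k$ whenever the lane is free. One that starts from the stack $(k_1,\ldots,k_n)$ in phase $\xi$ contributes $D_{k,A_n-k}(\xi;\theta)$ on average to $\sum_ie^{-\theta W_i}$. Averaging with \eqref{eq:product} and dividing by $\lambda_k$ gives \eqref{eq:delay}.

At $\theta=0$, each $\psi$ has derivative $1-\rho>0$ and each $I-Q$ is invertible. By induction, the transforms extend analytically to a neighborhood of $0$, with bounds uniform in the phase. Hence all moments are finite. The last claim is the law of large numbers over cycles.
\end{proof}

\subsection{Case 2: Two Lanes}
Let $K=2$, and write $j=3-k$ for the lane other than $k$. Define $\omega_j=(e^{\lambda_j\delta}-1)/\lambda_j$ and
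\begin{align*}
\Lambda_k&=1-\lambda\Delta_s-\lambda_k(1-e^{-\lambda_j\Delta_s})(\delta+\omega_j),\\
\chi_k&=e^{-\lambda\Delta_s}\big(p_ke^{\lambda_j\delta}+p_je^{-\lambda_k\delta}-1\big)-p_k(1-e^{-\lambda\Delta_s})(1+\lambda_j\delta).
\end{align*}
When $\Lambda_1,\Lambda_2>0$, define also
\begin{align}
n_k&=\frac{1-\lambda_j\Delta_s+\chi_k}{\Lambda_k},\qquad
b_k=e^{\lambda_k\Delta_d}\Big[\frac{\lambda_j}{\lambda_k}n_j(1-e^{-\lambda_k\Delta_s})+p_je^{-\lambda\Delta_s}+p_ke^{-\lambda\Delta_d}\Big],\nonumber\\
\nu_kF&=\lambda_j\int_0^{\Delta_s}(n_je^{-\lambda_k\tau}-e^{-\lambda\tau})F(j,\tau)\,d\tau
+\lambda_k\int_0^{\Delta_d}(b_ke^{-\lambda_k\tau}-e^{-\lambda\tau})F(k,\tau)\,d\tau.\label{eq:nuk}
\end{align}

\begin{prop}[Convergence and Delay for Two Lanes]\label{prop:two}
The distribution of $\mathbf T_i$ converges if and only if $\Lambda_1>0$ and $\Lambda_2>0$. In that case $\pi_0=1/(n_1+n_2-1)$, and
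\begin{align}
Ee^{-\theta W^k}&=\pi_0\big[\nu D_{k,\{j\}}(\cdot\,;\theta)+\nu_kD_{k,\emptyset}(\cdot\,;\theta)\big],\label{eq:two}\\
P(W^k=0)&=\pi_0\big[e^{-\lambda\Delta_d}+b_k(e^{-\lambda_k\Delta_s}-e^{-\lambda_k\Delta_d})\big].\label{eq:zero}
\end{align}
The transforms that enter \eqref{eq:D} are $f_{k,\emptyset}=e^{-\theta u_k}$ and, with $v=\Delta_s-\tau$,
\begin{equation}\label{eq:f2}
f_{k,\{j\}}(\ell,\tau;\theta)=\begin{cases}
\gamma e^{-\phi v}, & \ell=j,\ \tau\le\Delta_s,\\
\gamma\big[1+\frac{\phi}{\alpha}(e^{-\alpha v}-1)\big], & \ell=j,\ \Delta_s\le\tau\le\Delta_d,\\
e^{-\alpha v}+\gamma e^{-\phi\delta}(e^{-\phi v}-e^{-\alpha v}), & \ell=k,\ \tau\le\Delta_s,\\
1,&\text{otherwise}.
\end{cases}
\end{equation}
Here $\alpha=\theta+\lambda_j$, the number $\phi$ is the nonnegative root of $\phi=\alpha-\lambda_je^{-\phi\Delta_s}$, and $\gamma=\alpha/[\alpha+\phi(e^{\alpha\delta}-1)]$.
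\end{prop}
\begin{proof}
A service with no free lane lasts $u_k$, so $\rho_{k,\emptyset}=\lambda_k\Delta_s$. Both admissibility of $\{1,2\}$ and the stated condition imply $\lambda_1\Delta_s,\lambda_2\Delta_s<1$, which we now assume. Then $\phi=\phi_{j,\emptyset}(\theta)$. For $f=f_{k,\{j\}}$, equation \eqref{eq:first} says that $f$ is continuous in $\tau$, equals $1$ where $u_k=0$, and elsewhere satisfies
\[
-\partial_\tau f+\alpha f=\lambda_je^{-\phi u_j}f(j,0).
\]
Formula \eqref{eq:f2} has these properties, both sides being $\gamma(\alpha-\phi)e^{-\phi u_j}$. By uniqueness, it is the transform.

Differentiate at $\theta=0$, where $\phi'=1/(1-\lambda_j\Delta_s)$. In the first three cases of \eqref{eq:f2}, the function $(1-\lambda_j\Delta_s)m_{k,\{j\}}$ equals
\[
v+\omega_j,\qquad \frac{e^{\lambda_j\delta}-e^{-\lambda_jv}}{\lambda_j},\qquad v+(\delta+\omega_j)(1-e^{-\lambda_jv}).
\]
The third expression at $\tau=0$ gives $(1-\lambda_j\Delta_s)(1-\rho_{k,\{j\}})=\Lambda_k$. Proposition~\ref{prop:conv} now gives the convergence condition. Integrating the three expressions against $\nu$ gives
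\[
\lambda_k\,\nu m_{k,\{j\}}=\rho_{k,\{j\}}+\frac{\chi_k}{1-\lambda_j\Delta_s}.
\]
Hence $\lambda_k\nu m_{k,\{j\}}/(1-\rho_{k,\{j\}})=n_k-1$, and $\nu\beta_{\{1,2\}}=n_1+n_2-1$.

The sum \eqref{eq:delay} has two terms, the empty stack and the stack $(j)$. For the second, $\nu V_1G=\lambda_j[\nu G+(n_j-1)G(j,0)]$. Taking $G=J^0_{j,\{k\}}F$ gives \eqref{eq:nuk} with $b_k$ replaced by $1$. The second term of \eqref{eq:U} raises that coefficient by $e^{\lambda_k\Delta_d}\nu V_1J^0_{j,\{k\}}1=b_k-1$. Thus $\nu V_1U_1=\nu_k$, which proves \eqref{eq:two}.

Finally, a vehicle has zero delay exactly when it finds its lane free and $u_k=0$. This has probability $\pi_0(\nu+\nu_k)\mathbf 1\{u_k=0\}$, which is \eqref{eq:zero}.
\end{proof}

\begin{remark}[The Case $\Delta_s=0$]\label{rem:zero}
Put $y=e^{-\lambda\Delta_d}$ and $y_k=e^{-\lambda_k\Delta_d}$. For $\Delta_s=0$ we have $n_k=b_j=(p_k+p_jy)/y_j$, and the lane that passed last is always free. The phase $(j,\tau)$, $\tau<\Delta_d$, has density $\pi_0\lambda_jb_je^{-\lambda_j\tau}$. So \eqref{eq:T} gives
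\[
P(T^j<T^k\le t)=\pi_0\,p_k(p_k+p_jy)\,e^{\lambda_jt}\quad(0\le t<\Delta_d),\qquad P(T^j<T^k)=\pi_0(n_k-p_j),
\]
with the remaining mass at $T^k=\Delta_d$. For $\lambda_1=\lambda_2$ this is \cite[Prop.~7]{source}. For unequal rates the form is the same, but the constants differ in general. The atom at $T^k=\Delta_d$ is created by an arrival in lane $j$ while lane $k$ waits, and the balance equation for this atom in \cite{source} interchanges the two lanes.
\end{remark}

\section{Analysis}\label{sec:analysis}
This section uses the exact solution to locate the traffic levels at which delay becomes large or diverges.

\subsection{Delay and Traffic Density}
For two lanes, the necessary condition of \cite[Prop.~6]{source} reads $\lambda\Delta_s+\lambda_1\lambda_2(y_1+y_2)\delta/\lambda\le1$. It is not sufficient. For $\Delta_s=1$, $\Delta_d=2$ and $\lambda_1=\lambda_2=0.4$, its left side is about $0.98$, but $\Lambda_1=\Lambda_2\approx-0.094$.

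For $\Delta_s=0$ the delay always converges, but it can be large. In \eqref{eq:two}, the second term is then constant in $\theta$, and the first is
\[
\nu D_{k,\{j\}}=1+\lambda_j\,\frac{e^{\alpha\Delta_d}\,[\,y+(\lambda_k-\theta)(1-y)/\lambda\,]-1}{\lambda_j+\theta e^{\alpha\Delta_d}}.
\]
Differentiation gives
\begin{equation}\label{eq:tanner}
EW^k=\pi_0\Big[\frac{n_k-1}{\lambda_jy_j}-n_k\Delta_d+\frac{1-y}{\lambda y_j}\Big].
\end{equation}
This is the mean delay in Tanner's setting \cite{tanner53}, and we do not claim it as new. For balanced flows it gives $\bar d\sim e^{\lambda\Delta_d/2}/\lambda$ as $\lambda\to\infty$. The expected delay in \cite[Cor.~8]{source} stays below $\Delta_d$ because it counts the postponement of only the last vehicle in the other lane. Under \eqref{eq:rule}, the whole waiting block is postponed.

\subsection{Delay and Passing Order}
The stability region of FIFO is given by $\lambda\sum_{j,k}p_jp_k\Delta(j,k)<1$ \cite{loynes,cheng}. FO does not always improve on it. Let $r_*=1.386\ldots$ be the positive root of $(e^r-1)/r=(e+1)/(e-1)$.

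\begin{prop}[Capacity of FO and FIFO]\label{prop:fifo}
Let $K=2$ and $0<\Delta_s<\Delta_d$. FO converges for all $(\lambda_1,\lambda_2)$ in the stability region of FIFO if and only if $\Delta_d\le(1+r_*)\Delta_s$.
\end{prop}
\begin{proof}
Take $\Delta_s$ as the time unit. The FIFO condition is $\lambda+2\lambda_1\lambda_2\delta/\lambda<1$. By Proposition~\ref{prop:two}, the FO condition is $\lambda+\lambda_1\lambda_2\delta\,\Phi(\lambda_j)<1$ for $j=1,2$, where
\[
\Phi(x)=\frac{1-e^{-x}}{x}\Big(1+\frac{e^{\delta x}-1}{\delta x}\Big)=\int_0^1\!\!\int_0^1\big(e^{-xu}+e^{x(\delta v-u)}\big)\,du\,dv .
\]
The function $\Phi$ is convex, $\Phi(0)=2$, and $\Phi(1)\le2$ exactly when $\delta\le r_*$.

If $\delta\le r_*$, then $\Phi\le2$ on $[0,1]$. In the FIFO region $\lambda<1$, so $\Phi(\lambda_j)\le2/\lambda$ and FO converges. If $\delta>r_*$, choose $C\in(2,\Phi(1))$, and set $\lambda_2=\varepsilon$ and $\lambda=1-C\delta\varepsilon$. For small $\varepsilon>0$, the FIFO condition holds and the FO condition with $j=1$ fails.
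\end{proof}

In the failing case it is the light lane that overflows, because it waits for rare gaps in the heavy lane.

\subsection{Delay and Number of Lanes}
Let every lane have rate $\mu$, and let $\sigma=\Delta_s/\Delta_d\in(0,1)$. The recursion \eqref{eq:mean} for a set of size $a$ then does not depend on $K$, and we write $\rho_a$ for its load. Subsets of admissible sets are admissible. Hence FO converges exactly when $K\le K^*(\mu)$, the supremum of the admissible sizes. Define
\[
\kappa=1-(1-\sigma)e^{-\sigma}\in(0,1),\qquad H(x)=\int_0^\infty\big(1-e^{2xv-v^2}\big)v^{-1-\kappa}\,dv .
\]
Up to a constant factor, $H(x)$ is the Hermite function of order $\kappa$ at $-x$. It is concave and strictly decreasing with $H(0)>0$, so it has a unique zero $\zeta$, and $\zeta>0$.

\begin{prop}[Square Root Law]\label{prop:many}
For fixed $0<\Delta_s<\Delta_d$, as $\mu\to0$,
\[
K^*(\mu)=\frac1{\mu\Delta_d}+\frac{\zeta+o(1)}{\sqrt{\mu\Delta_d}}.
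\]
\end{prop}
\begin{proof}
Take $\Delta_d$ as the time unit. Put $h=\sqrt\mu$, $L_a=a\mu$ and $x_a=(L_a-1)/h$, so that $x_a-x_{a-1}=h$. We must show that admissibility is lost at $x_a=\zeta+o(1)$. To do so we compare \eqref{eq:mean} with a Riccati equation.

\emph{Step 1: The Riccati equation.} Integration by parts gives $H''-2xH'+2\kappa H=0$. On $(-\infty,\zeta)$, the function $Y=-H'/(\kappa H)$ is therefore positive, tends to infinity at $\zeta$, and satisfies
\[
Z:=Y'-\kappa Y^2=2+2xY .
\]
Rescaling $v$ by $|x|$ shows that $|H^{(n)}(x)|\sim C_n|x|^{\kappa-n}$ as $x\to-\infty$, with $C_n>0$. Hence, on $(-\infty,\zeta_0]$ for any $\zeta_0<\zeta$,
\begin{equation}\label{eq:bounds}
Y\asymp(1+|x|)^{-1},\qquad Y',Z=O(Y^2),\qquad Y'',Z'=O(Y^3).
\end{equation}

\emph{Step 2: Comparison functions.} Fix $\zeta_0<\zeta$ and $\eta\ne0$. For integers $a\ge-1$ with $x_a+\eta\le\zeta_0$, let $Y_a$, $Y_a'$ and $Z_a$ be the values at $x_a+\eta$. For $\tau\in[0,1]$, define
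\[
G_a(\tau)=(1-\tau)\Big(\frac{Y_a}{h}+\frac{Z_a\tau}{2}\Big),\qquad
F_a=-G_a'+L_a\big(G_a-G_a(0)\big),\qquad
\hat\rho_a=\mu\big[G_a(0)-e^{-L_a\sigma}G_a(\sigma)\big].
\]
All estimates below are uniform in $a$ and $\tau$. For small $h$ we have $G_a\ge0$. Regard $F_a$ as a function of the phase that does not depend on $\ell$. For $|A|=a$, substitution in \eqref{eq:U} gives
\begin{equation}\label{eq:UF}
U_{k,A}F_a(\ell,\tau)=G_a(\tau)-e^{-L_au}G_a(\tau+u),\qquad u=u_k(\ell,\tau).
\end{equation}
So $U_{k,A}F_a\le G_a$, with equality if $\ell\ne k$, and $\mu U_{k,A}F_a(k,0)=\hat\rho_a$.

Since $L_a-1=hx_a$ and $x_aY_a=O(1)$, we have $\hat\rho_a=\kappa hY_a+O(h^2)$. Taylor's formula and \eqref{eq:bounds} then give, for $a\ge0$,
\[
G_a-\frac{G_{a-1}}{1-\hat\rho_{a-1}}=(1-\tau)(Y_a'-\kappa Y_a^2)+O(hY_a)=(1-\tau)Z_a+O(hY_a).
\]
The identity $Z_a=2+2(x_a+\eta)Y_a$ gives $F_a=1+\eta Y_a-(1-\tau)Z_a+L_aG_a$. Both $(L_a-1)Z_a$ and $\mu G_{a-1}$ are $O(hY_a)$. Therefore
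\begin{equation}\label{eq:key}
F_a-1-\frac{L\,G_{a-1}}{1-\hat\rho_{a-1}}=\big(\eta+O(h)\big)Y_a\qquad\text{for }L\in\{L_{a-1},L_a\}.
\end{equation}
For small $h$, this has the sign of $\eta$.

\emph{Step 3: Admissibility below $\zeta$.} Let $\eta>0$. We show by induction, for $x_a+\eta\le\zeta_0$, that sets $A$ of size $a$ are admissible and satisfy $\beta_A\le F_a$ for $\tau\in[0,1]$. For $a=0$, use \eqref{eq:key} with $L=L_0=0$. If the claim holds for $a-1$, then \eqref{eq:UF} and positivity of $U$ give $m_{j,A-j}\le G_{a-1}$ and $\rho_{a-1}\le\hat\rho_{a-1}<1$. So $A$ is admissible, and
\[
\beta_A\le1+\frac{L_aG_{a-1}}{1-\hat\rho_{a-1}}\le F_a .
\]
As $\zeta_0-\eta$ can be arbitrarily close to $\zeta$, this proves the lower bound on $K^*$.

\emph{Step 4: Divergence above $\zeta$.} Fix $\varepsilon>0$ and take $\eta=-\varepsilon$. Choose $\zeta_0\in(0,\zeta)$ with $Y(\zeta_0)>3/[\varepsilon(1-e^{-\sigma})]$. Suppose, for arbitrarily small $h$, that all sizes $a$ with $x_a\le\zeta+3\varepsilon$ are admissible.

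The induction of Step 3 now runs with the inequalities reversed. We have $F_0\le1$. In \eqref{eq:mean}, at least $a-1$ terms have $j\ne\ell$, and for these \eqref{eq:UF} gives $m_{j,A-j}\ge G_{a-1}$. Also $\rho_{a-1}\ge\hat\rho_{a-1}$. Thus
\[
\beta_A\ge1+\frac{L_{a-1}G_{a-1}}{1-\hat\rho_{a-1}}\ge F_a
\]
up to the last index $a_0$ with $x_{a_0}-\varepsilon\le\zeta_0$. For $|A|=a$ and $\ell\in A$, let $P_a=\int_0^1\beta_A(\ell,\tau)\,d\tau$. For small $h$ we get $L_{a_0}\ge1$ and $P_{a_0}\ge\int_0^1F_{a_0}\ge Y(\zeta_0)/(3h)$.

Now let $a\ge a_0$ and $x_{a+1}\le\zeta+3\varepsilon$. By \eqref{eq:U} and symmetry, the function $m=m_{k,A}(\ell,\cdot)$ with $\ell\in A$ solves $-m'+L_a(m-m(0))=\beta_A(\ell,\cdot)$, with $m(1)=0$. Integration gives $L_a\int_0^1m=P_a+(L_a-1)m(0)\ge P_a$. Then \eqref{eq:mean} and the second term of \eqref{eq:U} give, respectively,
\[
P_{a+1}\ge\frac{P_a}{1-\rho_a},\qquad \rho_a\ge\mu(1-e^{-\sigma})P_a .
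\]
Hence $1/P_{a+1}\le1/P_a-h^2(1-e^{-\sigma})$. There are at least $\varepsilon/h$ such steps, so
\[
0<\frac{3h}{Y(\zeta_0)}-h\varepsilon(1-e^{-\sigma}).
\]
This contradicts the choice of $\zeta_0$ and proves the upper bound on $K^*$.
\end{proof}

For comparison, the FIFO condition is $K<1/(\mu\Delta_d)+1-\sigma$. With many light lanes, FO therefore carries about $\zeta/\sqrt{\mu\Delta_d}$ more lanes than FIFO. Its total capacity $\mu K^*$ still tends to $1/\Delta_d$, however small the fixed positive gap $\Delta_s$ is.

\section{Conclusion}\label{sec:conclusion}
FO arranges mutually conflicting lanes in a stack. For Poisson traffic and $0\le\Delta_s<\Delta_d$, this structure gave the exact convergence condition and exact transforms of the steady state and the vehicle delay, for any number of lanes. For $\Delta_s>0$, the solution showed that FO can have less capacity than FIFO on two lanes, and that its advantage on many equal lanes is of square root order. The method relies on every pair of lanes being in conflict. Conflict graphs that let some lanes pass together, and arrivals that are not Poisson, are not covered.

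\begin{thebibliography}{99}
\bibitem{source} C.~Liu and M.~J. Kochenderfer, ``Analyzing traffic delay at unmanaged intersections,'' arXiv:1806.02660, 2018.
\bibitem{companion} C.~Liu and M.~J. Kochenderfer, ``Analytically modeling unmanaged intersections with microscopic vehicle interactions,'' arXiv:1804.04746, 2018.
\bibitem{distributed} C.~Liu, C.~W. Lin, S.~Shiraishi, and M.~Tomizuka, ``Distributed conflict resolution for connected autonomous vehicles,'' \emph{IEEE Trans. Intelligent Vehicles}, vol.~3, no.~1, pp.~18--29, 2018.
\bibitem{loynes} R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.
\bibitem{gaver63} D.~P. Gaver, ``A comparison of queue disciplines when service orientation times occur,'' \emph{Naval Res. Logist. Quart.}, vol.~10, 1963.
\bibitem{neuts} M.~F. Neuts, ``The single server queue with Poisson input and semi-Markov service times,'' \emph{J. Appl. Probab.}, vol.~3, 1966.
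\bibitem{cheng} X.~Cheng, W.~Tang, M.~Yang, and L.~Jin, ``Vehicle sequencing at signal-free intersections: Analytical performance guarantees based on PDMP formulation,'' arXiv:2303.11646, 2023.
\bibitem{miculescu} D.~Miculescu and S.~Karaman, ``Polling-systems-based autonomous vehicle coordination in traffic intersections with no traffic signals,'' arXiv:1607.07896, 2016.
\bibitem{timmerman} R.~W. Timmerman and M.~A.~A. Boon, ``Platoon forming algorithms for intelligent street intersections,'' arXiv:1901.04583, 2019.
\bibitem{tanner53} J.~C. Tanner, ``A problem of interference between two queues,'' \emph{Biometrika}, vol.~40, 1953.
\bibitem{tanner62} J.~C. Tanner, ``A theoretical analysis of delays at an uncontrolled intersection,'' \emph{Biometrika}, vol.~49, 1962.
\bibitem{mevert} P.~Mevert, ``A priority system with setup times,'' \emph{Oper. Res.}, vol.~16, no.~3, 1968.
\bibitem{eisenberg} M.~Eisenberg, ``Two queues with changeover times,'' \emph{Oper. Res.}, vol.~19, no.~2, 1971.
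\bibitem{ramakrishna} S.~Ramakrishna, E.~Peng, and Z.~Scully, ``Priority scheduling in the M/G/1 with preemption overhead,'' arXiv:2605.01522, 2026.
\bibitem{battagliola} M.~L. Battagliola, E.~Medina-Vald\'es, and O.~Peralta, ``Colored Markov-modulated Brownian motion for preemptive workload stacks,'' arXiv:2607.24533, 2026.
\bibitem{gaver62} D.~P. Gaver, ``A waiting line with interrupted service, including priorities,'' \emph{J. Roy. Statist. Soc. B}, vol.~24, 1962.
\bibitem{welch} P.~D. Welch, ``On a generalized M/G/1 queuing process in which the first customer of each busy period receives exceptional service,'' \emph{Oper. Res.}, vol.~12, 1964.
\bibitem{takacs} L.~Tak\'acs, \emph{Introduction to the Theory of Queues}. Oxford University Press, 1962.
\bibitem{asmussen} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\end{thebibliography}

\end{document}
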